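# Sensitivity, Not Conditioning, Governs the Communication Cost of Consensus Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We present a swept proximal algorithm, called SwePro, for smooth convex consensus optimization with one vector exchanged per round. Its cost is governed by a single quantity Θ, the sensitivity of the solution to a violation of consensus. Its error bound halves every O((Θ+√χ) log²(2κ)) rounds, where χ and κ are the condition numbers of the network and of the objective. Since Θ = O(√(χκ)), the optimal worst-case rate is recovered up to logarithms, assuming only local restricted strong convexity of the global cost. However, Θ can stay bounded as κ → ∞. In particular, under gradient dissimilarity with constant B, the factor √κ in the communication complexity can be replaced by B, and strong convexity is no longer needed. We give worst-case lower bounds that match up to logarithms, and show that Θ also bounds the halving time of the second-order proximal algorithm SoPro from below on every quadratic instance.**

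***Index Terms*—consensus optimization, proximal algorithm, second-order method, communication complexity, gradient dissimilarity.**

## I. Introduction

In consensus optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbors. Distributed second-order methods such as SoPro [1], ESOM [2] and DQM [3] invert a local Hessian at each iteration but transmit only vectors. The hope is that this local work overcomes ill-conditioning, as it does in Newton's method.

The available theory does not confirm this hope. Wu, Qu and Lu [1] prove that SoPro converges linearly when the global cost is merely locally restricted strongly convex, but their rate deteriorates polynomially with the condition number $\kappa$. For globally strongly convex problems, first-order methods need about $\sqrt{\chi\kappa}\log(1/\epsilon)$ rounds [4]–[6], where $\chi$ is the inverse spectral gap of the network. This is optimal in the worst case, even with local Hessians [4], [7].

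The known way around this barrier is to assume that the local Hessians nearly agree [8]–[10]. That assumption excludes the situation which motivates [1], where some nodes have no curvature at all. Another common assumption bounds the local gradients by a multiple $B$ of the global gradient [11], [12]. It allows very different Hessians, but the rates under it that we know of remain polynomial in $\kappa$.

This paper identifies a part of ill-conditioning that must be paid for in communication, and shows that local work removes the rest at logarithmic cost. The contributions are as follows:

1. We define a sensitivity $\Theta$ for every smooth convex consensus problem. SwePro halves its error bound every $O((\Theta+\sqrt\chi)\log^2(2\kappa))$ rounds (Theorem 1).
2. We show that $\Theta=O(\sqrt{\chi\kappa})$ always, and that $\Theta\le B\sqrt\chi$ under gradient dissimilarity. For both examples in [1], $\Theta$ is bounded independently of the convexity parameter and the initial point (Proposition 1).
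3. We determine, up to logarithms, the complexity of a class that contains both Hessian similarity and its gradient-relative counterpart (Theorems 2 and 3).
4. On every quadratic instance, SoPro with a scalar proximal matrix needs $\Theta/2$ iterations to halve its error. It may need $\sqrt\kappa/2$ iterations even when $\Theta=0$ (Theorem 4).

Several ingredients have precedents. Accumulating proximal terms to make a gradient small is due to Allen-Zhu [13]; see also [14]. Accelerated methods with growing consensus penalties appear in [15]. Cycling a parameter through all scales gives logarithmic dependence on $\kappa$ for two commuting matrices [16]. When the local costs share a minimizer, averages of their Moreau envelopes are used in [17]. For linear programs, first-order rates are known in terms of primal-dual error bounds [18] and circuit imbalances [19]. Our new observation is that an error bound on the *multiplier alone* suffices. Such a bound compares gradients with gradients, so it involves no scale of curvature.

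Section II states the problem and defines $\Theta$. Section III develops the algorithm, Section IV analyzes it, and Section V gives lower bounds. Section VI concludes, and the proofs are in the Appendix.

*Notations:* Bold letters denote stacked vectors $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$. We use the averaged inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i x_i^Ty_i$ and its norm, so that $\|\mathbf 1\otimes x\|=\|x\|$. For $A\succeq0$, $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$, and $A^\dagger$ is the pseudo-inverse. The consensus subspace is $S=\{\mathbf 1\otimes x: x\in\mathbb R^d\}$, and $\Pi$ is the orthogonal projection onto it.

## II. Problem Formulation

### A. Preliminaries

The network is a connected undirected graph on $N\ge2$ nodes. Let $P$ be a weighted Laplacian of it, scaled so that $P\preceq I$, and let $W=P\otimes I_d$. Denote the smallest nonzero eigenvalue of $W$ by $1/\chi$. In one *round*, each node sends one vector to its neighbors, which suffices for one multiplication by $W$.

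We abbreviate $\|\cdot\|_{W^\dagger}$ by $\|\cdot\|_\dagger$. This seminorm vanishes on $S$ and satisfies

$$\|\mathbf v\|_\dagger\le\sqrt\chi\,\|\mathbf v\|,\qquad \langle\mathbf p,\mathbf x\rangle\le\|\mathbf p\|_\dagger\|\mathbf x\|_W\quad\forall\,\mathbf p\in S^\perp. \tag{1}$$

### B. Distributed Optimization

Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$. Starting from $\mathbf x^0$, the nodes solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{2}$$

Let $f(\mathbf x)=\frac1N\sum_i f_i(x_i)$. In the averaged inner product, $\nabla f(\mathbf x)$ has blocks $\nabla f_i(x_i)$.

**Assumption 1.** *There are $M,R>0$ and $m\in[0,M]$ such that:*

*(a) Each $f_i$ is convex and has an $M$-Lipschitz gradient.*

*(b) $F$ has a minimizer $x^\star$, and $\mathbf x^\star=\mathbf 1\otimes x^\star$ satisfies $\|\mathbf x^0-\mathbf x^\star\|\le R$.*

*(c) $\nabla F(x)^T(x-x^\star)\ge m\|x-x^\star\|^2$ on the ball $\mathcal B=\{x:\|x-x^\star\|\le3R\}$.*

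The assumptions of [1] imply Assumption 1 with $m>0$. We also allow $m=0$, in which case (c) holds automatically. Fix a gradient tolerance $\epsilon\in[0,MR]$, with $\epsilon>0$ if $m=0$, and let

$$\kappa=\min\{M/m,\;MR/\epsilon\}\ge 1,$$

where a positive number divided by zero is $+\infty$. The optimal multiplier is $\mathbf q^\star=-\nabla f(\mathbf x^\star)\in S^\perp$.

### C. Sensitivity

Let $\boldsymbol\Delta(x)$ have blocks $\Delta_i(x)=\nabla f_i(x)-\nabla f_i(x^\star)$. Their mean is $\nabla F(x)$. The *sensitivity* of problem (2) is

$$\Theta=\sup_{x\in\mathcal B,\;x\ne x^\star}\ \frac{\|\boldsymbol\Delta(x)\|_\dagger}{\max\{\|\nabla F(x)\|,\epsilon\}}. \tag{3}$$

To explain the name, take quadratic costs with $m>0$ and $\epsilon=0$, and replace the consensus constraint $W^{1/2}\mathbf x=\mathbf 0$ by $W^{1/2}\mathbf x=\mathbf b$. The mean of the solution is then an affine function of $\mathbf b$. Taking adjoints shows that its Lipschitz constant is $\Theta$. Note that $\Theta=0$ when the costs differ by affine functions, however large $\kappa$ is.

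**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) In all cases, $\Theta\le\sqrt{3\chi\kappa}$.*

*(b) Suppose that for some $B\ge1$, $G\ge0$ and fixed vectors $b_i$,*

$$\frac1N\sum_i\|\nabla f_i(x)-b_i\|^2\le G^2+B^2\|\nabla F(x)\|^2\quad\forall x\in\mathcal B. \tag{4}$$

*Then $\Theta\le\sqrt\chi\,(B+2G/\epsilon)$, where the last term is zero if $G=0$.*

*(c) If $\Delta_i(x)^T\Delta_l(x)\ge0$ for all nodes $i,l$ and all $x\in\mathcal B$, then $\Theta\le\sqrt h$, where $h=N\max_i[P^\dagger]_{ii}$.*

*(d) If $f_i(x)=\sum_j\phi_{ij}(a_{ij}^Tx)$ with convex differentiable $\phi_{ij}$, then $\Theta$ is at most a finite constant that depends only on $P$ and the vectors $a_{ij}$.*

*Proof.* See Appendix A. □

With $b_i=0$, condition (4) is the gradient dissimilarity of [12], and with $G=0$ as well it is that of [11]. The vectors $b_i$ need not be known. They allow the local minimizers to differ even when $G=0$.

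**Example 1.** Unregularized logistic regression [1, Example 1] falls under (d). The constant can be large, but it does not depend on the labels, on $R$, or on how flat the loss is near $x^\star$.

**Example 2.** Suppose $f_i(x)=\sum_j\phi_{ij}(a_j^Tx)$ for an orthonormal basis $(a_j)$ that the nodes need not know. For each $j$, the nonzero numbers $a_j^T\Delta_i(x)$ have the same sign, so (c) applies. This covers [1, Example 2] and all quadratics with commuting Hessians. On a square two-dimensional torus with uniform weights, $h=O(N\log N)$ and $\chi$ is of order $N$. Theorem 1 will show that these problems then cost no more than accelerated averaging, up to logarithms.

## III. SwePro: Swept Proximal Algorithm

With the proximal matrix $D=\beta I$, SoPro [1] reads

$$\begin{aligned}\mathbf x^{k+1}&=\mathbf x^k-(\nabla^2f(\mathbf x^k)+\beta I)^{-1}(\nabla f(\mathbf x^k)+\rho W\mathbf x^k+\mathbf q^k),\\ \mathbf q^{k+1}&=\mathbf q^k+\rho W\mathbf x^{k+1}.\end{aligned} \tag{5}$$

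Its parameters face conflicting demands. They must be small for $\mathbf x$ to move in flat directions, and large for $\mathbf q$ to move in stiff ones.

We therefore freeze $\mathbf q$ and sweep the parameters from small to large. At stage $j=0,\dots,J$ of a sweep, the nodes approximately minimize

$$\Phi_j(\mathbf x)=f(\mathbf x)+\langle\mathbf q,\mathbf x\rangle+\frac{\alpha_j}2\|\mathbf x-\mathbf c^j\|^2+\frac{\rho_j}2\|\mathbf x\|_W^2,\qquad \rho_j=K^2\alpha_j. \tag{6}$$

Calling the result $\mathbf z^j$, they set $\alpha_{j+1}=2\alpha_j$ and $\mathbf c^{j+1}=(\mathbf c^j+\mathbf z^j)/2$.

Only the last term of (6) couples the nodes. An accelerated proximal gradient method that linearizes this term needs $O(K)$ rounds per stage, whatever the conditioning of $f$. Given an extrapolated point $\mathbf y$, node $i$ finds $z_i^+$ such that

$$\|\nabla f_i(z_i^+)+q_i+\alpha(z_i^+-c_i)+\rho[W\mathbf y]_i+\rho(z_i^+-y_i)\|\le\sigma/128, \tag{7}$$

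where $\sigma$ is a tolerance set below. This is a strongly convex local problem and requires no communication. For quadratic $f_i$, it is solved exactly by one step of the same form as (5):

$$z_i^+=y_i-(\nabla^2f_i(y_i)+(\alpha+\rho)I)^{-1}\big(\nabla f_i(y_i)+q_i+\alpha(y_i-c_i)+\rho[W\mathbf y]_i\big).$$

For other costs, any local solver may be run until (7) holds.

The multiplier is updated once per sweep. Let $\pi$ be a polynomial of degree at most $\lceil2\sqrt\chi\rceil$ with $\pi(0)=1$ and $|\pi|\le1/5$ on $[1/\chi,1]$. A scaled Chebyshev polynomial has these properties, as in [4]. With $\mathbf x^{k+1}$ the output of the sweep, set

$$\mathbf q^{k+1}=\mathbf q^k-(I-\pi(W))\big(\nabla f(\mathbf x^{k+1})+\mathbf q^k\big). \tag{8}$$

This update keeps $\mathbf q^k$ in $S^\perp$.

The parameters are

$$\bar\Theta\ge\Theta+\sqrt\chi,\qquad \tau_0\ge\|\nabla f(\mathbf x^0)\|+MR,\qquad K=\lceil6(J+2)\bar\Theta\rceil, \tag{9}$$

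where $J$ is the least nonnegative integer with $2^J\ge2(J+2)\kappa$. Thus $J=O(\log(2\kappa))$.

---

**Algorithm 1** Swept Proximal Algorithm (SwePro)

**Initialization:** Each node $i$ sets $q_i^0=0$.

**For** $k=0,1,\dots$, as long as $\tau_k:=2^{-k}\tau_0\ge\epsilon$:

1. Set $r=\min\{R,2\tau_k/m\}$, $\sigma=\tau_k/(J+2)$ and $\alpha=\sigma/r$.
2. Each node sets $z_i=c_i=x_i^0$ if $r=R$, and $z_i=c_i=x_i^k$ otherwise.
3. **For** $j=0,\dots,J$:
   - Set $\rho=K^2\alpha$ and $y_i=z_i$.
   - **For** $t=1,\dots,16K$: each node sends $y_i$ to its neighbors, finds $z_i^+$ satisfying (7) with $q_i=q_i^k$, sets $y_i=z_i^++\frac{t-1}{t+2}(z_i^+-z_i)$, and then sets $z_i=z_i^+$.
   - Replace $c_i$ by $(c_i+z_i)/2$ and $\alpha$ by $2\alpha$.
4. Each node sets $x_i^{k+1}=z_i$, and the nodes compute (8).

---

Table I compares the resulting round complexities with earlier ones. The first-order bounds in [6], [10] use the smoothness of $F$ in place of $M$. When that is much smaller than $M$, they are incomparable with ours.

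**TABLE I.** Communication rounds, with logarithmic factors omitted

| Condition | Earlier bounds | This paper |
|---|---|---|
| Global strong convexity | $\sqrt{\chi\kappa}$ [4]–[6] | $\sqrt\chi+\Theta$ |
| Local restricted strong convexity | polynomial in $\kappa,\chi$ [1] | $\sqrt\chi+\Theta$ |
| Gradient dissimilarity (4) | polynomial in $\kappa$ [11], [12] | $\sqrt\chi(B+G/\epsilon)$ |
| Proposition 1(c) | the general bounds above | $\sqrt\chi+\sqrt h$ |
| Mixed condition (13) | $\sqrt{\chi(1+\delta/m)}$ for $\delta$-similar Hessians [10] | $\sqrt\chi(B+\sqrt{B\delta/m})$ |

## IV. Convergence Analysis

### A. Convergence Rate

We use the following special cases of [20, Propositions 2 and 4]. In part (b), the error series has been summed and the objective gap converted into a distance.

**Lemma 1** (Schmidt, Le Roux and Bach). *Let $g$ be convex and $L$-smooth, let $\psi$ be proper, closed and convex, and let $v$ minimize $\Phi=g+\psi$. Starting from $y^0=x^0$, let*

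$$x^t=\arg\min_x\Big\{\psi(x)+\langle\nabla g(y^{t-1})+e^t,x\rangle+\tfrac L2\|x-y^{t-1}\|^2\Big\},\qquad y^t=x^t+\gamma_t(x^t-x^{t-1}),$$

*where $\|e^t\|\le\eta$.*

*(a) If $\gamma_t=\frac{t-1}{t+2}$, then*

$$\Phi(x^t)-\Phi(v)\le\frac{2L}{(t+1)^2}\Big(\|x^0-v\|+\frac{t(t+1)\eta}{L}\Big)^2.$$

*(b) If $\psi=0$, $g$ is $\theta^2L$-strongly convex with $0<\theta<1$, and $\gamma_t=\frac{1-\theta}{1+\theta}$, then*

$$\|x^t-v\|\le\frac{\sqrt2}{\theta}(1-\theta)^{t/2}\|x^0-v\|+\frac{4\eta}{\theta^3L}.$$

To analyze a sweep, we compare $\mathbf z^j$ with the consensus point

$$\mathbf u^j=\arg\min_{\mathbf x\in S}\Big\{f(\mathbf x)+\frac{\alpha_j}2\|\mathbf x-\mathbf c^j\|^2\Big\}.$$

The gradient of $F$ at these points stays small. By (3), their multipliers therefore stay near $\mathbf q^\star$, so one frozen $\mathbf q$ serves every stage. The next lemma makes this precise.

**Lemma 2.** *Suppose Assumption 1 and (9) hold. Let $\tau>0$ with $\tau\ge\epsilon$, let $0<r\le R$, and set $\sigma=\tau/(J+2)$ and $\alpha_0=\sigma/r$. Consider a sweep with $\mathbf q\in S^\perp$ that starts from $\mathbf z^{-1}=\mathbf c^0$, where*

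$$\|\mathbf c^0-\mathbf x^\star\|\le r,\qquad\|\mathbf q-\mathbf q^\star\|_\dagger\le4\bar\Theta\tau.$$

*Then, for $j=0,\dots,J$,*

$$\alpha_j\|\mathbf z^{j-1}-\mathbf u^j\|\le2\sigma,\qquad \alpha_j\|\mathbf u^j-\mathbf c^j\|\le(j+1)\sigma,\qquad \|\mathbf u^j-\mathbf x^\star\|\le(3-2^{1-j})r, \tag{10}$$

$$\alpha_j\|\mathbf z^j-\mathbf u^j\|\le\sigma. \tag{11}$$

*Proof.* See Appendix B. □

By the last stage $\alpha_J\ge M$, so (11) controls the gradients at $\mathbf z^J$. They then yield a better multiplier.

**Theorem 1.** *Suppose Assumption 1 and (9) hold. For every $k$ with $\tau_k\ge\epsilon$,*

$$\max\Big\{\Big(\frac1N\sum_i\|\nabla F(x_i^{k+1})\|^2\Big)^{1/2},\ \ M\|\mathbf x^{k+1}-\Pi\mathbf x^{k+1}\|,\ \ m\|\mathbf x^{k+1}-\mathbf x^\star\|\Big\}\le2^{-k}\tau_0, \tag{12}$$

*and $\|\mathbf q^{k+1}-\mathbf q^\star\|_\dagger\le2\bar\Theta\tau_k$. Each iteration $k$ uses at most*

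$$16K(J+1)+\lceil2\sqrt\chi\rceil=O\big(\bar\Theta\log^2(2\kappa)\big)$$

*rounds, with an absolute implied constant.*

*Proof.* See Appendix C. □

Under the assumptions of [1], we may take $\epsilon=0$. Then $\mathbf x^k$ converges to $\mathbf x^\star$ at an R-linear rate.

Under gradient dissimilarity (4), Proposition 1(b) shows that accuracy $\epsilon$ in (12) is reached in

$$O\Big(\sqrt\chi\,\big(B+G/\epsilon\big)\log^2(2\kappa)\,\log(2\tau_0/\epsilon)\Big)$$

rounds, where we round $\tau_0/\epsilon$ up to a power of two. For $G=0$, this is polylogarithmic in $1/\epsilon$ even without strong convexity. The additional local work is essential. A first-order method that evaluates one gradient per round needs $\Omega(\sqrt\kappa)$ rounds even for identical costs [21].

The sweep can also be combined with Hessian similarity. Suppose that for some $B\ge1$, $\delta\ge0$ and all $x,y\in\mathbb R^d$,

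$$\Big(\frac1N\sum_i\|\nabla(f_i-F)(x)-\nabla(f_i-F)(y)\|^2\Big)^{1/2}\le B\|\nabla F(x)-\nabla F(y)\|+\delta\|x-y\|. \tag{13}$$

The condition $\|\nabla^2f_i-\nabla^2F\|\le\delta$ of [10] implies (13) without the first term on the right.

**Theorem 2.** *Suppose Assumption 1 and (13) hold, and $F$ is $m$-strongly convex on $\mathbb R^d$ with $m>0$. For $\zeta\in(0,R]$, repeated calls to Algorithm 1 find $\mathbf x$ with $\|\mathbf x-\mathbf x^\star\|\le\zeta$ in*

$$O\Big(\sqrt\chi\,\big(B+\sqrt{B\delta/m}\big)\Lambda^4\Big)\ \text{rounds},\qquad \Lambda=\log\Big(2+\frac{\|\nabla f(\mathbf x^0)\|+MR}{m\zeta}\Big).$$

*Proof.* See Appendix D. □

### B. Parameter Selection

Algorithm 1 requires upper bounds on $\chi$, $M$, $R$ and $\|\nabla f(\mathbf x^0)\|$. For a given $\bar\Theta$, the last three affect the number of rounds only through logarithms. The same is true of a lower bound on $m$, and for $\epsilon>0$ one may simply use $m=0$. No analogue of the convexity parameter $m_\rho$ in [1] has to be estimated.

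For $\epsilon>0$, the sensitivity need not be known either. Run the algorithm afresh with $\bar\Theta=2^s\sqrt\chi$ for $s=0,1,2,\dots$, and keep the output of the latest completed run. Every run with $\bar\Theta\ge\Theta+\sqrt\chi$ succeeds, and the costs grow geometrically. The guarantee of Theorem 1 is thus attained at a constant factor more cost, with no stopping test.

## V. Lower Bounds

We first consider worst-case instances, in the model underlying [4], [7]. For quadratic costs, call an algorithm *support-respecting* if it starts from zero and each node forms only vectors supported on its available coordinates. A coordinate becomes available at a node in one of three ways:

- It occurs in the node's linear term.
- It is nonzero in a received vector.
- The node's Hessian couples it to an available coordinate.

Local computation is otherwise unlimited. Both (5) and Algorithm 1 with exact local solves are of this type.

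**Theorem 3.** *Suppose the graph contains two sets of at least $N/4$ nodes each, at distance $\ell\ge1$. For all $B\ge1$, $\delta\ge0$, $m>0$ and $T\ge0$, there are $m$-strongly convex quadratic costs satisfying (13) such that, after $T$ rounds of any support-respecting algorithm, every node has*

$$\|x_i-x^\star\|\ge\frac{\|x^\star\|}{500}\exp\Big(-\frac{3T}{\ell\max\{B,\sqrt{B\delta/m}\}}\Big).$$

*Proof.* See Appendix E. □

The instance is the classical chain of [4], [7], [21], scaled to fit (13). On paths, cycles, square grids and complete graphs with uniform weights, $\ell$ can be taken of order $\sqrt\chi$. On these graphs, Theorem 2 is tight up to logarithms. Taking $\delta=0$ gives $\Theta\le B\sqrt\chi$, so the linear dependence on $\Theta$ in Theorem 1 is tight as well.

For SoPro, the sensitivity gives a lower bound on each individual instance. Let $\beta\ge\rho>0$ and

$$\|(\mathbf x,\mathbf q)\|_Q^2=\|\mathbf x\|^2_{\beta I-\rho W}+\rho^{-1}\|\mathbf q\|_\dagger^2.$$

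The *halving time* of (5) is the least number of iterations that halves the $Q$-distance to $(\mathbf x^\star,\mathbf q^\star)$ from every start with $\mathbf q^0\in S^\perp$.

**Theorem 4.** *Let the costs be convex quadratics, with $m>0$ and $\epsilon=0$. For all $\beta\ge\rho>0$:*

*(a) The halving time of (5) is at least $\Theta/2$.*

*(b) If every local Hessian equals $\mathrm{diag}(m,M)$, then $\Theta=0$ but the halving time is at least $\sqrt\kappa/2$.*

*Proof.* See Appendix F. □

## VI. Conclusion

Sweeping the penalty and proximal parameters reduces the communication cost of consensus optimization to $\Theta+\sqrt\chi$, up to logarithms. The condition number matters polynomially only insofar as it makes the solution sensitive to disagreement. This gives a nearly optimal rate under the assumptions of [1], and a rate logarithmic in $\kappa$ under gradient dissimilarity.

We do not know whether the factor $\log^2(2\kappa)$ can be reduced. Our worst-case lower bound covers only support-respecting algorithms. For nonquadratic costs, (7) may require several local Newton steps, and we have not evaluated the method numerically.

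## Appendix

### A. Proof of Proposition 1

Fix $x\in\mathcal B$ with $x\neq x^\star$, and let $s=\max\{\|\nabla F(x)\|,\epsilon\}$.

(a) Co-coercivity of each $\nabla f_i$ gives

$$\|\boldsymbol\Delta(x)\|^2\le M\nabla F(x)^T(x-x^\star)\le Ms\|x-x^\star\|.$$

By Assumption 1(c), $\|x-x^\star\|\le s\min\{1/m,3R/\epsilon\}$. Hence $\|\boldsymbol\Delta(x)\|^2\le3\kappa s^2$, and (1) gives the claim.

(b) Applying (4) at $x$ and at $x^\star$ gives $\|\boldsymbol\Delta(x)\|\le2G+B\|\nabla F(x)\|$. Now use (1).

(c) Since $P^\dagger\succeq0$, each of its entries is at most $h/N$. Therefore

$$\|\boldsymbol\Delta\|_\dagger^2=\frac1N\sum_{i,l}[P^\dagger]_{il}\,\Delta_i^T\Delta_l\le\frac h{N^2}\sum_{i,l}\Delta_i^T\Delta_l=h\|\nabla F(x)\|^2.$$

(d) This is a form of the boundedness of scaled projections [22]. Let $A$ have rows $a_{ij}^T$, let $z=x-x^\star$, and let $w_{ij}=\phi_{ij}'(a_{ij}^Tx)-\phi_{ij}'(a_{ij}^Tx^\star)$. Then $\nabla F(x)=A^Tw/N$, and $\boldsymbol\Delta(x)$ is a fixed linear image of $w$.

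By convexity, each entry of $w$ is zero or has the sign of the corresponding entry of $Az$. For a fixed sign pattern of $Az$, the vectors with this property form a closed cone. Every nonzero $w$ in this cone satisfies $w^TAz>0$, so $A^Tw\ne0$. By compactness, $\|w\|\le C\|A^Tw\|$ on the cone. There are finitely many sign patterns, so $C$ can be chosen to depend only on $A$. □

### B. Proof of Lemma 2

We first record a property of proximal steps. Let $\mathbf u$ minimize a proper closed convex function $\psi$, and let $\mathbf u^+$ minimize $\psi+\frac\alpha2\|\cdot-\mathbf z\|^2$. Put $\mathbf a=\mathbf z-\mathbf u^+$ and $\mathbf b=\mathbf u^+-\mathbf u$. Monotonicity of $\partial\psi$ gives $\langle\mathbf a,\mathbf b\rangle\ge0$. Hence

$$\max\{\|\mathbf a\|,\|\mathbf b\|,\|\mathbf b-\mathbf a\|\}\le\|\mathbf a+\mathbf b\|=\|\mathbf z-\mathbf u\|. \tag{14}$$

*Step 1: (10) holds for $j=0$.* Apply (14) with $\psi$ equal to $f$ plus the indicator of $S$, $\mathbf u=\mathbf x^\star$ and $\mathbf z=\mathbf c^0$. Both $\|\mathbf c^0-\mathbf u^0\|$ and $\|\mathbf u^0-\mathbf x^\star\|$ are at most $r=\sigma/\alpha_0$.

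*Step 2: (10) implies (11).* Write $\mathbf u^j=\mathbf 1\otimes u$. Optimality over $S$ means that

$$\mathbf p:=-\nabla f(\mathbf u^j)-\alpha_j(\mathbf u^j-\mathbf c^j)\in S^\perp.$$

Project this relation onto $S$ and use (10) to obtain the first bound below. The second follows from (3), because $u\in\mathcal B$ and $\tau\ge\epsilon$:

$$\|\nabla F(u)\|\le(j+1)\sigma\le\tau,\qquad\|\nabla f(\mathbf u^j)+\mathbf q^\star\|_\dagger\le\Theta\tau. \tag{15}$$

By (1) and (10), $\|\mathbf p-\mathbf q^\star\|_\dagger\le(\Theta+\sqrt\chi)\tau$. Thus $\|\mathbf p-\mathbf q\|_\dagger\le5\bar\Theta\tau$.

Let $\mathbf v$ be the exact minimizer of $\Phi_j$. The function $f+\frac{\alpha_j}2\|\cdot-\mathbf c^j\|^2$ is $\alpha_j$-strongly convex. Its gradient is $-\mathbf q-\rho_jW\mathbf v$ at $\mathbf v$ and $-\mathbf p$ at $\mathbf u^j$. Using $\mathbf u^j\in S$ and (1),

$$\alpha_j\|\mathbf v-\mathbf u^j\|^2\le\langle\mathbf p-\mathbf q,\mathbf v\rangle-\rho_j\|\mathbf v\|_W^2\le\frac{\|\mathbf p-\mathbf q\|_\dagger^2}{4\rho_j}.$$

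Since $\rho_j=K^2\alpha_j$ and $K\ge6(J+2)\bar\Theta$,

$$\alpha_j\|\mathbf v-\mathbf u^j\|\le\frac{5\bar\Theta\tau}{2K}\le\frac5{12}\sigma. \tag{16}$$

The inner loop is the iteration of Lemma 1(a), with $g=\frac{\rho_j}2\|\cdot\|_W^2$, $L=\rho_j$ and $\psi=\Phi_j-g$. Indeed, a point satisfying (7) is an exact step whose gradient error is minus the residual, so $\eta=\sigma/128$. Taking $t=16K$ and using the $\alpha_j$-strong convexity of $\Phi_j$,

$$\|\mathbf z^j-\mathbf v\|\le\frac{2K}{t+1}\Big(\|\mathbf z^{j-1}-\mathbf v\|+\frac{t(t+1)\eta}{\rho_j}\Big)\le\frac18\|\mathbf z^{j-1}-\mathbf v\|+\frac\sigma{4\alpha_j}.$$

Together with (10) and (16), this yields

$$\alpha_j\|\mathbf z^j-\mathbf u^j\|\le\frac18\cdot2\sigma+\frac98\cdot\frac5{12}\sigma+\frac\sigma4=\frac{31}{32}\sigma.$$

*Step 3: (10) and (11) at $j<J$ imply (10) at $j+1$.* Up to an additive constant,

$$\frac{\alpha_{j+1}}2\|\mathbf x-\mathbf c^{j+1}\|^2=\frac{\alpha_j}2\|\mathbf x-\mathbf c^j\|^2+\frac{\alpha_j}2\|\mathbf x-\mathbf z^j\|^2.$$

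So $\mathbf u^{j+1}$ is a proximal step from $\mathbf z^j$ on the constrained objective that $\mathbf u^j$ minimizes. Put $\mathbf a=\mathbf z^j-\mathbf u^{j+1}$ and $\mathbf b=\mathbf u^{j+1}-\mathbf u^j$. By (11) and (14), each of $\mathbf a$, $\mathbf b$ and $\mathbf b-\mathbf a$ has norm at most $\sigma/\alpha_j=2^{-j}r$.

The bounds on $\mathbf a$ and $\mathbf b$ give the first and third inequalities of (10). The second follows from

$$\alpha_{j+1}(\mathbf u^{j+1}-\mathbf c^{j+1})=\alpha_j(\mathbf u^j-\mathbf c^j)+\alpha_j(\mathbf b-\mathbf a).\qquad\square$$

### C. Proof of Theorem 1

We prove the theorem by induction on $k$, together with the invariant $\|\mathbf q^k-\mathbf q^\star\|_\dagger\le4\bar\Theta\tau_k$. For $k=0$,

$$\|\mathbf q^\star\|_\dagger\le\sqrt\chi\,(\|\nabla f(\mathbf x^0)\|+MR)\le\bar\Theta\tau_0.$$

Consider iteration $k$. If $r=R$, the initial center is $\mathbf x^0$, which is within $r$ of $\mathbf x^\star$. If $r<R$, then $k\ge1$ because $\tau_0\ge mR$. The center is then $\mathbf x^k$, and the previous instance of (12) gives $\|\mathbf x^k-\mathbf x^\star\|\le\tau_{k-1}/m=r$. In both cases Lemma 2 applies with $\tau=\tau_k$.

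Since $Mr/\tau_k\le2\kappa$, the choice of $J$ gives

$$\alpha_J=\frac{2^J\tau_k}{(J+2)r}\ge M.$$

Write $\mathbf u^J=\mathbf 1\otimes u$. By (11), (15) and Assumption 1(c),

$$M\|\mathbf x^{k+1}-\mathbf u^J\|\le\sigma,\qquad m\|u-x^\star\|\le\|\nabla F(u)\|\le(J+1)\sigma.$$

As $F$ is $M$-smooth, $m\le M$ and $(J+2)\sigma=\tau_k$, all three bounds in (12) follow. Moreover, (1) and (15) give

$$\|\nabla f(\mathbf x^{k+1})+\mathbf q^\star\|_\dagger\le\Theta\tau_k+\sqrt\chi\,\sigma\le\bar\Theta\tau_k.$$

Finally, (8) can be rewritten as

$$\mathbf q^{k+1}-\mathbf q^\star=\pi(W)(\mathbf q^k-\mathbf q^\star)-(I-\pi(W))\big(\nabla f(\mathbf x^{k+1})+\mathbf q^\star\big).$$

The matrix $\pi(W)$ commutes with $W^\dagger$ and has norm at most $1/5$ on $S^\perp$. Hence

$$\|\mathbf q^{k+1}-\mathbf q^\star\|_\dagger\le\tfrac45\bar\Theta\tau_k+\tfrac65\bar\Theta\tau_k=4\bar\Theta\tau_{k+1},$$

which closes the induction. The sweep uses $16K(J+1)$ rounds, and (8) uses at most $\lceil2\sqrt\chi\rceil$. □

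### D. Proof of Theorem 2

If $\delta\le Bm$, then (13) gives $\Theta\le2B\sqrt\chi$, and Theorem 1 applies directly. Condition (13) always holds with $\delta=M$, so we may now assume $Bm<\delta\le M$. Set

$$a=\delta/B,\qquad\theta=\sqrt{m/(m+a)},\qquad\xi=\theta^3\zeta/10.$$

For a vector $\mathbf y$ with block mean $\bar y$, consider the costs $f_i+\frac a2\|\cdot-y_i\|^2$. They are $2M$-smooth. Their average $F_{\mathbf y}$ is minimized at

$$p(\bar y)=\arg\min_x\Big\{F(x)+\frac a2\|x-\bar y\|^2\Big\}.$$

The left side of (13) is the same for these costs as for the original ones. By monotonicity of $\nabla F$,

$$\|\nabla F_{\mathbf y}(x)-\nabla F_{\mathbf y}(x')\|\ge\max\{\|\nabla F(x)-\nabla F(x')\|,\ a\|x-x'\|\}.$$

The modified problem therefore has sensitivity at most $2B\sqrt\chi$, for every radius.

Start from $\mathbf y^0=\mathbf x^0$. For $t=1,2,\dots$, run Algorithm 1 on the modified costs with $\mathbf y=\mathbf y^{t-1}$, $\epsilon=0$ and $\bar\Theta=3B\sqrt\chi$. Start it at $\mathbf y^{t-1}$, and stop after the first iteration with $\tau_k\le m\xi$. Denote its output by $\mathbf x^t$, and set

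$$\mathbf y^t=\mathbf x^t+\frac{1-\theta}{1+\theta}(\mathbf x^t-\mathbf x^{t-1}).$$

If the call has valid parameters, Theorem 1 gives $\|\mathbf x^t-\mathbf 1\otimes p(\bar y^{t-1})\|\le\xi$.

The Moreau envelope of $F$ with parameter $a$ is $a$-smooth and $\theta^2a$-strongly convex. Its minimizer is $x^\star$, and its gradient step of length $1/a$ is the map $p$. The block means thus follow the iteration of Lemma 1(b) with $\eta=a\xi$. As long as the first $t$ calls are valid,

$$\|\mathbf x^t-\mathbf x^\star\|\le\frac{\sqrt2R}\theta(1-\theta)^{t/2}+\frac{4\xi}{\theta^3}+\xi\le\frac{\sqrt2R}\theta(1-\theta)^{t/2}+\frac\zeta2.$$

In particular, $\|\mathbf y^t-\mathbf x^\star\|\le6R/\theta$. Since $p$ is nonexpansive and fixes $x^\star$, the next call is valid with radius $12R/\theta$ and $\tau_0=\|\nabla f(\mathbf x^0)\|+31MR/\theta$. By induction, these parameters are valid for all calls.

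Because $\theta^{-2}\le2M/m$, each call uses $O(B\sqrt\chi\,\Lambda^3)$ rounds. A total of $O(\Lambda/\theta)$ calls suffices, and $B/\theta\le B+\sqrt{B\delta/m}$. □

### E. Proof of Theorem 3

Shrink the two node sets to sets $V_1,V_2$ of equal size $s\ge N/4$. Let

$$L=\max\{B^2m,B\delta\},\qquad n=\lfloor T/\ell\rfloor+2,\qquad d=2n,$$

and write the coordinates as $x(0),\dots,x(2n-1)$. Set

$$f_i(x)=\frac m2\|x\|^2-x(0)+\frac12x^TH_ix,\qquad x^TH_ix=\frac L2\sum_j\big(x(j-1)-x(j)\big)^2.$$

The sum runs over odd $j\in[1,2n-1]$ for $i\in V_1$ and over even $j$ in this range for $i\in V_2$. It is empty for all other nodes.

We have $0\preceq H_i\preceq LI$. With $\bar H$ the mean of the $H_i$,

$$\frac1N\sum_i\|(H_i-\bar H)z\|^2\le Lz^T\bar Hz\le L\|z\|\,\|(\bar H+mI)z\|.$$

If $L=B^2m$, the right side is at most $B^2\|(\bar H+mI)z\|^2$. If $L=B\delta$, it is at most $(B\|(\bar H+mI)z\|+\delta\|z\|)^2$. Thus (13) holds.

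Let $c=Ls/(2N)\ge L/8$, and define $\omega>0$ by $2\cosh\omega=2+m/c$. Then $\omega\le\sqrt{8m/L}$. The optimality equations show that $x^\star(j)$ is a positive multiple of $\cosh((2n-j-\frac12)\omega)$. Consequently,

$$x^\star(j+n)\ge e^{-n\omega}x^\star(j)\quad\text{for }j<n.$$

Any vector that vanishes on the coordinates $j\ge n$ is therefore at distance at least $e^{-n\omega}\|x^\star\|/\sqrt2$ from $x^\star$.

Coordinate $j\ge1$ first becomes available in $V_1$ if $j$ is odd and in $V_2$ if $j$ is even. This happens only after coordinate $j-1$ has reached that set. By induction, coordinate $j$ is unavailable everywhere before round $(j-1)\ell$. Since $(n-1)\ell>T$, all outputs vanish on the coordinates $j\ge n$.

The claim follows from $n\le T/\ell+2$, $L\ge m$ and $e^{-2\sqrt8}/\sqrt2>1/500$. □

### F. Proof of Theorem 4

Let $H$ be the block diagonal matrix of local Hessians. Differences of consecutive iterates of (5) obey the homogeneous recursion

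$$H\mathbf x^++(\beta I-\rho W)(\mathbf x^+-\mathbf x)+\mathbf q^+=\mathbf 0,\qquad\mathbf q^+=\mathbf q+\rho W\mathbf x^+.$$

Take the inner product of the first equation with $\mathbf x^+$. Since $H\succeq0$ and $\langle\mathbf q^+,\mathbf x^+\rangle=\rho^{-1}\langle\mathbf q^+,W^\dagger(\mathbf q^+-\mathbf q)\rangle$, we obtain

$$\big\langle(\mathbf x^+,\mathbf q^+),\,(\mathbf x^+,\mathbf q^+)-(\mathbf x,\mathbf q)\big\rangle_Q\le0.$$

Hence the $Q$-lengths of the steps of (5) never increase. The halving time is therefore at least half the ratio of the initial distance to the length of the first step.

If $\mathbf x^0\in S$, then $\mathbf q^1-\mathbf q^0=\rho W(\mathbf x^1-\mathbf x^0)$. The first step then has $Q$-length

$$\sqrt\beta\,\|(H+\beta I)^{-1}\mathbf g\|,\qquad\mathbf g=\nabla f(\mathbf x^0)+\mathbf q^0. \tag{17}$$

(a) For quadratic costs, the supremum in (3) is attained at some $x$. Start from $\mathbf x^0=\mathbf 1\otimes x$ and $\mathbf q^0=-(I-\Pi)\nabla f(\mathbf x^0)$. Then $\|\mathbf g\|=\|\nabla F(x)\|$, and the initial distance is at least $\Theta\|\mathbf g\|/\sqrt\rho$. By (17), the first step has length at most $\|\mathbf g\|/\sqrt\beta\le\|\mathbf g\|/\sqrt\rho$. This proves (a).

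(b) Here $\boldsymbol\Delta(x)\in S$, so $\Theta=0$. Let $e_1,e_2$ be the coordinate vectors.

First start from $(\mathbf x^\star+\mathbf 1\otimes e_1,\ \mathbf q^\star)$. The initial distance is $\sqrt\beta$, and (17) is at most $m/\sqrt\beta$. The halving time is thus at least $\beta/(2m)$.

Next start from $(\mathbf x^\star,\ \mathbf q^\star+w\otimes e_2)$, where $w\perp\mathbf 1$ and $\|w\otimes e_2\|=1$. The initial distance is at least $1/\sqrt\beta$, and (17) is at most $\sqrt\beta/M$. The halving time is thus at least $M/(2\beta)$.

The larger of these two bounds is at least $\sqrt{M/m}/2=\sqrt\kappa/2$. □
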